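# Feature Multi-Selection without a Second Judgment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature multi-selection decides how many judgments of each subjective attribute a linear regressor should average, within a budget of $B$ judgments per object. Sabato and Kalai showed that two training judgments per attribute carry enough information for this decision. We determine the price of having only one. Given the exact distribution of singly judged data, a randomized selector can match the best budget-$B$ regressor in expected squared loss with a budget of $B^{O(B^{1/3})}$, whatever the number of attributes. We construct bounded instances on which $B^{\Omega(B^{1/3})}$ is necessary, even for a constant-factor approximation. More precisely, the best approximation ratio at budget $B^t$, for $t\ge1$, is $\Theta(1+B/t^3)$. If the selector may also run $J-1$ adaptive pilot rounds, each revealing the reliability of $B^t$ attributes, the ratio is $\Theta(1+B/(Jt)^3)$ for all $t$ above an absolute constant. These upper bounds are information-theoretic. For uncorrelated attributes, an explicit rule matches the optimum with budget $B^2$, and this order is tight.

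## 1 Introduction

We study how to allocate repeated judgments to attributes when the training data contain no repeated judgments. In the feature multi-selection problem of Sabato and Kalai (2013), a label is predicted from attributes that are judged by random members of a crowd. A learner collects $k$ judgments of every candidate attribute on a training set, and chooses how many judgments of each to average at test time. It then collects the missing judgments and fits a linear regressor. Sabato and Kalai prove that $k=2$ suffices to estimate the loss of every allocation. We ask how far this can be pushed toward $k=1$, which describes any data set in which each attribute was recorded once.

As a toy example, suppose that the age of a tree is predicted from a photograph, using two attributes:
$$\text{(looks old)}=\text{age}+\text{error}_1,\qquad \text{(trunk width)}=\text{age}+\text{error}_2 .$$
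The first error is disagreement between judges, and repetition removes it. The second is a property of the tree, and repetition leaves it unchanged. Singly judged data need not reveal which is which, so the loss of an allocation cannot be estimated.

Choosing a good allocation may still be possible, with a larger budget. If there are two such attributes, we can repeat both. If there are a million, with independent errors, we can average several different ones. It is not obvious that one of these remedies always applies, or that the required budget can be bounded without reference to the number of attributes.

We show that such a bound exists, and we find its growth rate. With unlimited training objects, the worst-case budget needed to match the best budget-$B$ regressor is as follows.

| Training data | Budget |
|---|---|
| Two judgments per attribute (Sabato and Kalai, 2013) | $B$ |
| One judgment, uncorrelated attributes | $\Theta(B^2)$ |
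| One judgment, general attributes | $B^{\Theta(B^{1/3})}$ |

Here selectors may be randomized, loss is measured in expectation, and computation is unrestricted. A natural compromise is to run pilot studies, which collect second judgments only for attributes that look promising. We show that if the pilots and the final budget have size polynomial in $B$, of sufficiently large degree, then $\Theta(B^{1/3})$ adaptive rounds are necessary and sufficient.

Our contributions are: (a) a family of instances on which the second judgment saves a factor of $B^{\Omega(B^{1/3})}$ in test-time budget, (b) a matching upper bound, which determines the trade-off between budget, rounds and approximation ratio, and (c) a tight quadratic bound for uncorrelated attributes.

## Related Work

The closest work is Sabato and Kalai (2013), whose model we use. Their Theorem 3.1 assumes $k\ge2$ and judgments and labels in $[-1,1]$. It estimates the losses of all budget-$B$ allocations of $d$ attributes to accuracy $\epsilon$ from $\mathrm{poly}(B,\ln d,1/\lambda,1/\epsilon)$ objects, where $\lambda$ is a restricted smallest eigenvalue of the covariance of the mean judgments. We are not aware of earlier bounds for $k=1$.

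In statistics, the set of diagonal noise covariances compatible with an observed covariance is the subject of the Frisch scheme (Frisch, 1934). Klepper and Leamer (1984) describe the compatible regression coefficients. Ning et al. (2015) survey the area and study estimation under this uncertainty. These works concern what can be inferred about noise-free variables. We face the same uncertainty, but must decide which variables to measure again.

The value of repeated *labels* has been studied by Khetan et al. (2018) and Cheng et al. (2022), among others. There the repetitions affect training only, whereas here they are inputs to the predictor.

Our proofs borrow several standard tools. The upper bound uses the averaging recursion of Frank and Wolfe (1956) and Maurey's sampling argument (Pisier, 1981). See Shalev-Shwartz et al. (2010) for the use of both in sparse prediction. Our setting differs in that one support must serve many different quadratic objectives at once. The lower bound uses an energy estimate for flows in the style of Nash-Williams (1959), and a pointer-chasing argument to count rounds (see, e.g., Nisan and Wigderson, 1993).

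## 2 Preliminary assumptions and definitions

An *instance* consists of a random object $O$, a real label $Y$ determined by $O$, and a distribution of judgments given $O$ for each attribute $a\in[d]$. All judgments are conditionally independent given $O$, and all second moments are finite. Let $X$ be a vector containing one judgment of each attribute, and let $\mu=\mathbb E[X\mid O]$. The *external covariance* is $\Sigma=\mathbb E[\mu\mu^T]$. The *internal variance* of attribute $a$ is $v[a]=\mathbb E\,\mathrm{Var}(X[a]\mid O)$.

We treat the label as coordinate $0$, with $v[0]=0$. Let $G$ be the second-moment matrix of $(Y,X)$, and let $V=\mathrm{Diag}(v)$. Then $G-V$ is the second-moment matrix of $(Y,\mu)$, so $0\preceq V\preceq G$. We call a pair $(G,V)$ *admissible* if $V$ is diagonal, $v[0]=0$ and $0\preceq V\preceq G$.

A *repeat vector* $r\in\mathbb N^d$ prescribes $r[a]$ judgments of attribute $a$. Let $R_B=\{r:\sum_a r[a]\le B\}$. A predictor $w$, supported on the support of $r$, is applied to the average judgments. Writing $z=(-1,w)$, its expected squared loss is
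$$\ell(w,r)=\ell_\infty(w)+\sum_{a:r[a]>0}\frac{v[a]\,w[a]^2}{r[a]},\qquad \ell_\infty(w)=z^T(G-V)z. \tag{1}$$
Let $\ell(r)=\min_w\ell(w,r)$ and $\mathrm{opt}_B=\min_{r\in R_B}\ell(r)$. The minimum over $w$ reflects that the regressor is fitted after the judgments prescribed by $r$ have been collected. Define
$$\kappa(w)=\Big(\sum_a|w[a]|\sqrt{v[a]}\Big)^2 .$$
By the Cauchy–Schwarz inequality, every $r\in R_B$ satisfies
$$\ell(w,r)\ge\ell_\infty(w)+\kappa(w)/B. \tag{2}$$

A *$(J,N)$-selector* is a possibly randomized procedure that acts as follows.

1. It receives the exact distribution of $(Y,X)$.
2. In each of $J-1$ pilot rounds, it names at most $N$ attributes. It then receives the exact joint distribution of the label, one judgment of every attribute, and arbitrarily many judgments of the attributes named so far.
3. It outputs $\hat r\in R_N$.

Thus $J=1$ is feature multi-selection with $k=1$ and unlimited training objects. Our upper bounds use only $G$ and the internal variances of the named attributes.

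Let $\rho(B,J,N)$ be the infimum of the numbers $\rho$ for which some $(J,N)$-selector has $\mathbb E\,\ell(\hat r)\le\rho\cdot\mathrm{opt}_B$ on all instances, with any number of attributes. By (1), replacing every positive entry of $r\in R_B$ by $1$ multiplies the loss by at most $B$. Ordinary best-subset selection therefore gives
$$\rho(B,1,B)\le B. \tag{3}$$

## 3 Multi-Selection from Single Judgments

We first treat uncorrelated attributes and then the general case. Proofs are in Appendix A.

### 3.1 A Scoring Selector

Suppose that $\Sigma$ is diagonal. Write $b[a]=\mathbb E[X[a]Y]$ and $\sigma^2[a]=\Sigma[a,a]$. As Sabato and Kalai observe, minimizing (1) gives
$$\mathbb E[Y^2]-\ell(r)=\sum_{a:r[a]>0}\frac{b[a]^2}{\sigma^2[a]+v[a]/r[a]}, \tag{4}$$
with $0/0=0$. Single judgments determine the score $\beta[a]=b[a]^2/\mathbb E[X[a]^2]$.

**Theorem 3.1.** *If $\Sigma$ is diagonal, then giving $B$ judgments to each of the $\min(B,d)$ attributes of highest score yields loss at most $\mathrm{opt}_B$.*

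*Conversely, let $B\ge512$ and $N\le\lfloor B/512\rfloor^2$. For every $(1,N)$-selector there is an instance with diagonal $\Sigma$, and with judgments and labels in $\{\pm1\}$, on which $\mathbb E\,\ell(\hat r)\ge\mathrm{opt}_B+1/5$.*

### 3.2 The General Selector

With correlations, the value of repeating one attribute depends on the unknown reliabilities of the others. By minimax duality, we may assume a prior over pairs consisting of a matrix $V$ and a good sparse predictor for it.

The two remedies of the toy example then apply to different attributes. Attributes that occur often under the prior are few, so we can repeat all of them. Attributes that occur very rarely can be replaced by an average over alternatives, and averaging removes their noise as repetition would. Between these two groups lies a band of attributes for which neither remedy works.

We move this band $2T$ times, making disjoint cuts. Each move multiplies the number of selected attributes by a polynomial factor. At least $T$ of the bands contain at most a $1/T$ fraction of $\sum_a|w[a]|\sqrt{v[a]}$, so each of these cuts costs $O(\kappa(w)/T^2)$. Averaging the resulting $T$ predictors gains another factor of $T$. The excess loss is $O(\kappa(w)/T^3)$, which by (2) is comparable to the effect of an optimally allocated budget of $T^3$.

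### 3.3 Guarantees

**Theorem 3.2.** *Let $s,J,h$ be positive integers, $T=Jh$, and $N=(2^{18}sT^4)^{2h+2}$. There is a randomized $(J,N)$-selector such that, for every admissible $(G,V)$ and every $w$ with at most $s$ nonzero entries,*
$$\mathbb E\,\ell(\hat r)\le\ell_\infty(w)+\frac{4\kappa(w)}{T^3}.$$
*In particular, taking $s=B$ gives $\mathbb E\,\ell(\hat r)\le\max\{1,4B/T^3\}\cdot\mathrm{opt}_B$.*

The last assertion follows from (2). The theorem needs no bound on $d$, on the judgments, or on the eigenvalues of $\Sigma$. The next theorem shows that the cubic dependence is optimal, even under the boundedness and eigenvalue assumptions of Sabato and Kalai.

**Theorem 3.3.** *Let $J,h$ be positive integers, $T=Jh$, $B\ge4T$ and $D=\lfloor B/(2T)\rfloor$. There is a family of instances with $d<2D^T$ centered attributes, judgments and labels in $[-1,1]$, and $\lambda_{\min}(\Sigma)\ge1/(48B^2)$, such that:*

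1. *Every instance has $\mathrm{opt}_B\le8T^3/B$.*
2. *For every $(J,N)$-selector with $N\le D^h/(2J)$, there is an instance on which $\ell(\hat r)\ge1/4$ with probability at least $1/2$.*

For example, take $J=1$ and $T=\lfloor B^{1/3}/10\rfloor$ with $B\ge1000$. Then $\mathrm{opt}_B\le0.008$. With $k=2$, the theorem of Sabato and Kalai, combined with exhaustive search, finds a near-optimal budget-$B$ allocation from $\mathrm{poly}(B)$ objects. With $k=1$, infinitely many objects and a budget of $d/4=B^{\Theta(B^{1/3})}$ still leave an expected loss of at least $1/8$.

Together, the two theorems determine the approximation ratio.

**Corollary 3.4.** *Let $B\ge2$. Suppose that either $J=1$ and $t\ge1$, or $J\ge1$ and $t\ge108$. Then, with absolute implied constants,*
$$\rho(B,J,B^t)=\Theta\Big(1+\frac{B}{(Jt)^3}\Big).$$
*In the same range, $\rho(B,J,B^t)=1$ whenever $Jt\ge CB^{1/3}$, for an absolute constant $C$.*

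In particular, without pilots, a budget of fixed polynomial degree improves on the ratio (3) of ordinary feature selection by only a constant factor.

### 3.4 Implementation

The lower bounds apply to finite samples, since a selector can simulate them. The upper bound tolerates estimation error, as follows. Suppose that $\tilde G$ is symmetric with $\|\tilde G-G\|\le\eta$ in operator norm, and that nonnegative estimates $\hat v[a]$ satisfy $|\hat v[a]-v[a]|\le\eta$. Set $\hat v[0]=0$, and run the selector on $\tilde G+2\eta I$ and $\hat v$.

The loss (1) equals $z^T(G-\Theta V)z$ for a diagonal matrix $0\preceq\Theta\preceq I$. For any such $\Theta$, the estimated matrix exceeds the true one by between $0$ and $4\eta I$. Hence the estimated pair is admissible. If $w^*$ attains $\mathrm{opt}_B$, Theorem 3.2 gives
$$\mathbb E\,\ell(\hat r)\le\max\{1,4B/T^3\}\big(\mathrm{opt}_B+4\eta(1+\|w^*\|^2)\big).$$

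The general selector is obtained from a minimax theorem. We make no claim about its running time, and we have not optimized the constants.

## 4 The Hard Instances

We now describe the family of Theorem 3.3. Its judgments lie in $[-4,4]$. Dividing them by $4$ changes no value of $\ell(r)$, and divides $\Sigma$ by $16$.

Take a complete $D$-ary tree of depth $T$. The attributes are its non-root nodes, so $d<2D^T$. Let $C(u)$ be the set of children of node $u$. An object consists of the following independent uniform signs:

- the label $Y$;
- a sign $U_u$ for each internal node $u$ other than the root;
- a sign $\eta_{u,c}$ for each internal node $u$ and each $c\in C(u)\cup\{u\}$.

Set $U_{\mathrm{root}}=Y/\sqrt T$, and $U_u=0$ at the leaves. Let $H_{u,c}=\eta_{u,c}-U_c$, and let $\bar H_u$ be the mean of $H_{u,c}$ over $c\in C(u)\cup\{u\}$. The *reference value* of attribute $c\in C(u)$ is
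$$Z[c]=H_{u,c}-\bar H_u .$$

There is one instance for each root-to-leaf path $u_0,\dots,u_T$. Every judgment of an attribute $c$ off the path equals $Z[c]$. A judgment of an attribute $c$ on the path, with parent $u$, equals
$$Z[c]\quad\text{or}\quad Z[c]+\eta_{u,u}-\eta_{u,c},$$
according to a fresh fair coin.

The second value is obtained from the first by swapping $\eta_{u,u}$ and $\eta_{u,c}$. This swap preserves the distribution of the object. It does not change the label, the mean $\bar H_u$, or the judgment distribution of any other attribute. We obtain the following property.

**Lemma 4.1.** *The distribution of $(Y,X)$ is the same for all paths. The answer in a pilot round depends on the path only through which of the named attributes lie on it.*

A learner who knows the path can carry $Y$ down the tree in a telescoping sum, and only the disagreement between judges remains. A learner who misses the leaf must let this sum leak away along the path, which has constant cost. Appendix A.3 makes both statements precise.

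## 5 Conclusions

One training judgment per attribute suffices for feature multi-selection at a price that does not depend on the number of attributes. For linear regression on mean judgments, this price is a budget of $B^{\Theta(B^{1/3})}$ in general and $\Theta(B^2)$ for uncorrelated attributes. It remains open whether a deterministic selector attains the general bound, and what the sharp constant in the exponent is. It would also be useful to know which assumptions on the correlations permit a polynomial budget.

## A Analysis

### A.1 Notations

For $G\succeq0$, write $\|x\|_G^2=x^TGx$. The indicator of a set $C$ is $\mathbf 1_C$. Given a probability distribution on a finite set, $\mathbb E_C$ denotes expectation conditioned on $C$, and two indices $i,j$ under an expectation are independent. A vector indexed by $\{0,\dots,d\}$ is *normalized* if its coordinate $0$ equals $-1$.

### A.2 Proof of Theorem 3.2

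Fix $G$. A *scenario* is a pair $(V,w)$ such that $(G,V)$ is admissible and $w$ has at most $s$ nonzero entries. We first reduce the theorem to a statement about priors.

**Lemma A.1.** *Suppose that for every finitely supported prior over scenarios, some deterministic $(J,N)$-selector, using only the internal variances of named attributes, satisfies the inequality of Theorem 3.2 on average. Then one randomized selector satisfies it in every scenario.*

*Proof.* A deterministic selector assigns one of finitely many actions to each history of answers. These selectors form a product of finite sets, which is compact. Only finitely many histories are consistent with a given scenario. The loss in that scenario therefore depends on finitely many coordinates, and is continuous.

For any finite set of scenarios, von Neumann's minimax theorem gives a mixture of selectors satisfying all of their inequalities. Each inequality defines a closed subset of the weak-* compact set of Radon probability measures on selectors. These subsets have the finite intersection property, so they have a common point. ∎

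Fix a prior over finitely many scenarios $i$, each of positive probability. Write $z_i=(-1,w_i)$. Let $\kappa_i$ be $\kappa(w_i)$ in scenario $i$, and let $\bar\kappa=\mathbb E\kappa_i$.

Our selector will give $T^3$ judgments to every attribute it uses. Accordingly, let $V_i=\mathrm{Diag}(v_i)$ denote the internal variance matrix of scenario $i$ **multiplied by** $1-T^{-3}$, and put
$$Q_i(x)=x^T(G-V_i)x .$$
This form is positive semidefinite. For normalized $x$, it is the loss with $T^3$ judgments per attribute. In particular, $Q_i(z_i)\le\ell_\infty(w_i)+\kappa_i/T^3$.

It therefore suffices to select at most $N/T^3$ attributes, supporting in scenario $i$ a normalized vector $x_i$, so that
$$\mathbb E\,Q_i(x_i)\le\mathbb E\,Q_i(z_i)+3\bar\kappa/T^3. \tag{5}$$
The selected set may depend on $i$ only through the pilot answers. The vector $x_i$ may depend on $i$ arbitrarily.

One case is immediate. If $\mathbb E\|z_i-z_j\|_G^2\ge4\bar\kappa$, the parallelogram law and $z_i^TV_iz_i\le\kappa_i$ give
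$$\mathbb E\Big\|\frac{z_i+z_j}2\Big\|_G^2\le\mathbb E\|z_i\|_G^2-\bar\kappa\le\mathbb E\,Q_i(z_i).$$
Every form $Q_i$ is bounded by $\|\cdot\|_G^2$. Hence some fixed midpoint, which uses at most $2s$ attributes, satisfies (5).

In the remaining case $\bar\kappa>0$, and some $z^\circ$ among the vectors $z_j$ has $\mathbb E\|z_i-z^\circ\|_G^2<4\bar\kappa$. Put
$$\omega_i=\|z_i-z^\circ\|_G^2+\kappa_i+\bar\kappa .$$
Then $\omega_i>0$ and $\mathbb E\omega_i\le6\bar\kappa$. Apart from diagonality, the next lemma uses only the following properties of $G$ and $V_i$:
$$0\preceq V_i\preceq G,\qquad \sum_a|z_i[a]|\sqrt{v_i[a]}\le\sqrt{\kappa_i},\qquad \|z_i-z^\circ\|_G^2+\kappa_i\le\omega_i. \tag{6}$$

A *cell* consists of a nonempty set $C$ of scenarios, a coordinate set $A\supseteq\mathrm{supp}(z^\circ)$, and normalized vectors $(x_i)_{i\in C}$, subject to the following condition:
$$\text{for each }a\notin A,\quad x_i[a]\text{ is constant on }C\text{ and }v_i[a]\,x_i[a]=0\text{ on }C. \tag{7}$$
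Write $\Delta_i(x)=Q_i(x)-Q_i(z_i)$, and let $M=144T^2$. The lemma performs one move of the band described in Section 3.2.

**Lemma A.2.** *For every cell and every $\alpha\in[0,1]$, there are a set $A'\supseteq A$ with $|A'|\le4sM^2|A|$, a subset $C'\subseteq C$, and normalized vectors $(\hat y_i)_{i\in C'}$ supported on $A'$, with the following properties.*

*(a) Every $i\in C\setminus C'$ has $\sum_{a\in A'\setminus A}|z_i[a]|\sqrt{v_i[a]}>\sqrt{\kappa_i}/T$.*

*(b) The vectors $x_i^+=(1-\alpha)x_i+\alpha\hat y_i$ satisfy*
$$\mathbb E_C[\mathbf 1_{C'}\Delta_i(x_i^+)]\le(1-\alpha)\,\mathbb E_C[\mathbf 1_{C'}\Delta_i(x_i)]+\alpha^2\Big(\frac{\mathbb E_C[\mathbf 1_{C'}\kappa_i]}{2T^2}+\frac{3\,\mathbb E_C\omega_i}{M}\Big).$$

*Proof.* In this proof all expectations over scenarios are conditioned on $C$. Let $n=|A|$ and $\bar\omega=\mathbb E\omega_i$. Define the band
$$F=\Big\{a\notin A:\ \mathbb E_j\big[\omega_j\mathbf 1\{z_j[a]\ne0\}\big]>\frac{\bar\omega}{2nM^2}\Big\},$$
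and let $L$ be the complement of $A\cup F$. Since $0\in A$ and each $w_j$ has at most $s$ nonzero entries, $|F|\le2nsM^2$. Put
$$C'=\Big\{i\in C:\ \sum_{a\in F}|z_i[a]|\sqrt{v_i[a]}\le\sqrt{\kappa_i}/T\Big\}.$$
Part (a) holds whenever $A'\supseteq A\cup F$. If $C'$ is empty, take $A'=A\cup F$. Otherwise we proceed in three steps.

*Projection.* Let $\mathcal E\subseteq L^2(C)$ be the span of the functions
$$i\mapsto\mathbf 1_{C'}(i)\,z_i[a],\qquad i\mapsto\mathbf 1_{C'}(i)\,x_i[a],\qquad a\in A.$$
Taking $a=0$ shows that $\mathbf 1_{C'}\in\mathcal E$. By (7), $\mathbf 1_{C'}x[a]\in\mathcal E$ for every coordinate $a$.

Let $K(i,j)=\sum_l\phi_l(i)\phi_l(j)$, where $(\phi_l)$ is an orthonormal basis of $\mathcal E$. This kernel vanishes outside $C'\times C'$, and
$$\mathbb E_{i,j}K(i,j)^2=\dim\mathcal E\le2n,\qquad \mathbb E_jK(i,j)=1\quad(i\in C').$$
Define $y_i=\mathbb E_j[K(i,j)z_j]$ and $e_i=z_i-y_i$. Every coordinate of $y$ belongs to $\mathcal E$, and every coordinate of $e$ is orthogonal to $\mathcal E$. Moreover, $e_i[a]=0$ for $a\in A$ and $i\in C'$.

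For families of vectors $f,g$, put
$$\mathcal G(f,g)=\mathbb E[\mathbf 1_{C'}f_i^TGg_i],\qquad \mathcal V(f,g)=\mathbb E[\mathbf 1_{C'}f_i^TV_ig_i],\qquad \mathcal Q=\mathcal G-\mathcal V,$$
and write $\mathcal Q(f)=\mathcal Q(f,f)\ge0$. Because $G$ does not depend on $i$, orthogonality gives $\mathcal G(x,e)=\mathcal G(y,e)=0$. Also $\mathcal V(x,e)=0$, since $e$ vanishes on $A$ and (7) applies outside $A$. Thus
$$\mathcal Q(x,y)=\mathcal Q(x,z)\le\tfrac12\big(\mathcal Q(x)+\mathcal Q(z)\big),$$
$$\mathcal Q(y)=\mathcal Q(z)-\mathcal Q(e)+2\mathcal V(y,e)\le\mathcal Q(z)+2\mathcal V(y,e).$$
Expanding the square now yields
$$\mathcal Q\big((1-\alpha)x+\alpha y\big)\le(1-\alpha)\mathcal Q(x)+\alpha\mathcal Q(z)+2\alpha^2\mathcal V(y,e). \tag{8}$$

*The cross term.* Coordinates in $A$ contribute nothing to $\mathcal V(y,e)$. On $F$ we use $y_i[a]e_i[a]\le z_i[a]^2/4$. By the definition of $C'$, these coordinates contribute at most $\mathbb E[\mathbf 1_{C'}\kappa_i]/(4T^2)$.

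On $L$ we use $y_i[a]e_i[a]\le y_i[a]z_i[a]$. These coordinates contribute at most
$$\mathbb E_{i,j}[K(i,j)\Psi(i,j)],\qquad\text{where }\ \Psi(i,j)=\sum_{a\in L}v_i[a]\,z_i[a]\,z_j[a].$$
Since $z^\circ$ vanishes on $L$, (6) gives
$$\sum_{a\in L}v_i[a]\,z_j[a]^2\le\|z_j-z^\circ\|_{V_i}^2\le\omega_j.$$
By Cauchy–Schwarz,
$$\Psi(i,j)^2\le\omega_j\sum_{a\in L}v_i[a]\,z_i[a]^2\,\mathbf 1\{z_j[a]\ne0\}.$$
The definition of $L$ and (6) then imply $\mathbb E\Psi^2\le\bar\omega^2/(2nM^2)$. Hence $\mathbb E[K\Psi]\le\bar\omega/M$, and
$$\mathcal V(y,e)\le\frac{\mathbb E[\mathbf 1_{C'}\kappa_i]}{4T^2}+\frac{\bar\omega}M. \tag{9}$$

*Sampling.* Draw $m=2nM$ independent scenarios $j_1,\dots,j_m$ from the distribution on $C$ reweighted by $\omega_j/\bar\omega$. For $i\in C'$, set
$$\hat y_i=z^\circ+\frac1m\sum_{l=1}^m K(i,j_l)\,\frac{\bar\omega}{\omega_{j_l}}\,(z_{j_l}-z^\circ).$$
This vector is normalized, and its mean over the draw is $y_i$. By (6), the mean of $\|\hat y_i-y_i\|_G^2$ is at most $(\bar\omega/m)\,\mathbb E_jK(i,j)^2$. The mean of $\mathcal Q(\hat y-y)$ is therefore at most $2n\bar\omega/m=\bar\omega/M$. Consequently, some draw satisfies
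$$\mathcal Q(x^+)\le\mathcal Q\big((1-\alpha)x+\alpha y\big)+\alpha^2\bar\omega/M.$$
Together with (8) and (9), this proves (b).

Finally, let $A'$ be the union of $A$, $F$ and the supports of the sampled vectors. Its size is at most $n+2nsM^2+2nsM\le4nsM^2$. ∎

We now iterate the lemma.

*Proof of Theorem 3.2.* We maintain a partition of the scenarios into cells. Each cell carries a counter $\tau\in\{0,\dots,T\}$. Initially there is one cell, with $A=\mathrm{supp}(z^\circ)$, $x_i=z^\circ$ and $\tau=0$.

In one *step*, we apply Lemma A.2 with $\alpha=2/(\tau+2)$ to every cell with $\tau<T$. The cell is replaced by two cells, both with coordinate set $A'$:

- the set $C'$, with vectors $x_i^+$ and counter $\tau+1$;
- the set $C\setminus C'$, with unchanged vectors and counter.

Empty cells are discarded. Condition (7) is preserved, because $x_i^+[a]=(1-\alpha)x_i[a]$ outside $A'$.

There are $J$ phases of $2h$ steps each. A *group* is the set of scenarios sharing a history of pilot answers, and each cell lies within one group. The selector knows the prior and its own group, so it can compute that group's cells. At the end of a phase, it collects the attributes in the coordinate sets of these cells. After each of the first $J-1$ phases, it names these attributes in a pilot round. After the last phase, it gives $T^3$ judgments to every attribute collected in any phase.

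After a pilot round, we reset each new group as follows.

1. The forms $Q_i$ in the group agree on vectors supported on coordinate $0$ and the attributes named so far. Replace every $x_i$ by a common minimizer among normalized vectors with this support. The old $x_i$ had such a support, so $Q_i(x_i)$ does not increase.
2. The entries of $V_i$ on the named attributes are common to the group. Subtract them from both $V_i$ and the group's copy of $G$. This preserves $Q_i$ and (6).
3. Merge the scenarios with equal counters into one cell, with $A=\mathrm{supp}(z^\circ)$. By the preceding two operations, (7) holds.

At the end of the last phase, each $x_i$ is supported on coordinate $0$ and the selected attributes. It remains to check the counters, the loss and the budget.

*Counters.* Whenever scenario $i$ falls in $C\setminus C'$, the set $A'\setminus A$ contributes more than $\sqrt{\kappa_i}/T$ to the sum in (6). No attribute contributes twice: within a phase the sets $A$ increase, and after the phase its entry in $V_i$ is zero. Thus this happens fewer than $T$ times. There are $2hJ=2T$ steps, so every counter reaches $T$.

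*Loss.* Let $\tau_i$ be the counter of scenario $i$, and put
$$\Phi=\mathbb E\big[\tau_i(\tau_i+1)\,\Delta_i(x_i)\big].$$
Initially $\Phi=0$, and resets do not increase it. Our choice of $\alpha$ gives
$$(\tau+1)(\tau+2)(1-\alpha)=\tau(\tau+1),\qquad(\tau+1)(\tau+2)\alpha^2\le4.$$
By Lemma A.2(b), processing a cell increases $\Phi$ by at most
$$\frac{2\,\mathbb E[\mathbf 1_{C'}\kappa_i]}{T^2}+\frac{12\,\mathbb E[\mathbf 1_C\,\omega_i]}M .$$
Each scenario belongs to $C'$ exactly $T$ times, and to a processed cell at most $2T$ times. At the end, therefore,
$$T(T+1)\,\mathbb E\Delta_i(x_i)=\Phi\le\frac{2\bar\kappa}T+\frac{144\,T\bar\kappa}M=\frac{3\bar\kappa}T .$$
This proves (5).

*Budget.* Let $\Gamma=2^{18}sT^4$, so that $\Gamma\ge8sM^2$. A group starts a phase with at most $T+1$ cells, each having $|A|\le s+1$. Each step multiplies the sum of the sizes of its coordinate sets by at most $\Gamma$. One phase thus collects at most $4sT\,\Gamma^{2h}\le N$ attributes. Since $J\le T$, the final budget is at most $4sT^5\Gamma^{2h}\le\Gamma^{2h+2}=N$. Lemma A.1 completes the proof. ∎

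### A.3 Proof of Theorem 3.3

We use the unscaled instances of Section 4. Fix a path $u_0,\dots,u_T$. Attributes on the path have internal variance $1/2$, and all others have internal variance $0$.

We first express the loss in terms of a flow on the tree. The $D+1$ deviations $H_{u,c}-\bar H_u$ sum to zero. Hence, for $c\in C(u)$,
$$Z[c]+\sum_{c'\in C(u)}Z[c']=H_{u,c}-H_{u,u}=U_u-U_c+\eta_{u,c}-\eta_{u,u}.$$
Since the $D\times D$ matrix $I+\mathbf 1\mathbf 1^T$ is invertible, every predictor $w$ has a unique representation
$$w[c]=f_c+g_u\quad(c\in C(u)),\qquad g_u=\sum_{c\in C(u)}f_c.$$
In these coordinates, with sums over internal nodes $u$,
$$\langle w,Z\rangle=\frac{g_{u_0}}{\sqrt T}\,Y+\sum_{u\ne u_0}(g_u-f_u)U_u+\sum_u\Big(\sum_{c\in C(u)}f_c\,\eta_{u,c}-g_u\,\eta_{u,u}\Big). \tag{10}$$

The mean judgment vector $\mu$ is obtained from $Z$ by replacing, for each path edge $(u,c)$, both $\eta_{u,u}$ and $\eta_{u,c}$ by their average. The same replacement in (10) gives $\langle w,\mu\rangle$. The average has variance $1/2$ and coefficient $f_c-g_u$. All the random variables in the resulting expression are independent and centered. We abbreviate $f_i=f_{u_i}$ and $g_i=g_{u_i}$.

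**Lemma A.3.** *Every instance has $\mathrm{opt}_B\le8T^3/B$.*

*Proof.* Take $f_c=\sqrt T$ on the path and $f_c=0$ elsewhere. By (10), $\langle w,\mu\rangle=Y$. The predictor has weight $2\sqrt T$ on each path attribute, weight $\sqrt T$ on each of their siblings, and no other nonzero weights.

Give $D$ judgments to each path attribute and one to each sibling. The budget is $T(2D-1)\le B$. By (1), the loss is $T\cdot4T/(2D)=2T^2/D$. The claim follows from $D\ge B/(4T)$. ∎

**Lemma A.4.** *If $r[u_T]\le1$, then $\ell(r)\ge1/4$.*

*Proof.* The leaf attribute contributes $w[u_T]^2/2=(f_T+g_{T-1})^2/2$ to the sum in (1). This also holds if $r[u_T]=0$, since then $w[u_T]=0$. Using (10) and dropping nonnegative terms,
$$\ell(w,r)\ge\frac{(\sqrt T-g_0)^2}T+\frac12\sum_{i=1}^T(g_{i-1}-f_i)^2+\sum_{i=1}^{T-1}(f_i-g_i)^2+\frac12(f_T+g_{T-1})^2 .$$
The two terms involving $f_T$ add up to at least $g_{T-1}^2$. Now apply Cauchy–Schwarz to the identity
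$$\sqrt T=(\sqrt T-g_0)+\sum_{i=1}^{T-1}\big[(g_{i-1}-f_i)+(f_i-g_i)\big]+g_{T-1}.$$
This gives $T\le\big(T+3(T-1)+1\big)\ell(w,r)\le4T\,\ell(w,r)$. ∎

**Lemma A.5.** *The unscaled instances have $\lambda_{\min}(\Sigma)\ge1/(3B^2)$.*

*Proof.* Let $S=w^T\Sigma w$. By (10),
$$S\ge\frac{g_0^2}T+\frac12\sum_{i=1}^T(f_i-g_{i-1})^2+\sum_{i=1}^{T-1}(g_i-f_i)^2+\sum_{c\text{ off the path}}f_c^2 .$$
Telescoping from $g_0$ to $f_i$ and applying Cauchy–Schwarz gives $f_i^2\le4TS$. Hence $\|f\|^2\le(4T^2+1)S\le5T^2S$. Finally, $\|w\|\le(D+1)\|f\|$ and $T(D+1)\le3B/4$, so $\|w\|^2\le3B^2S$. ∎

*Proof of Theorem 3.3.* After dividing the judgments by $4$, Lemmas A.3 and A.5 give all the assertions except part 2. To prove it, choose the path uniformly at random and fix the selector's random choices.

For $j<J$, let $W_j$ be the set named in round $j$, and let $W_J=\mathrm{supp}(\hat r)$. Each of these sets has size at most $N$. Say that round $j$ *hits* if $W_j$ contains some $u_i$ with $i\ge jh$.

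If no round before $j$ hits, every path attribute named before round $j$ lies on the path from the root to $u_{(j-1)h}$. By Lemma 4.1, $W_j$ then coincides with a set determined by $u_{(j-1)h}$ alone. Conditioned on $u_{(j-1)h}$, any fixed node of depth at least $jh$ lies on the path with probability at most $D^{-h}$. The probability that the first hit occurs in round $j$ is therefore at most $ND^{-h}$.

With probability at least $1-JND^{-h}\ge1/2$, no round hits. In that case $\hat r[u_T]=0$, and Lemma A.4 gives $\ell(\hat r)\ge1/4$. Averaging over the selector's random choices, and then fixing a worst path, proves part 2. ∎

### A.4 Proof of Corollary 3.4

We start with the lower bound. A nonzero centered label that is independent of all judgments shows that $\rho\ge1$. Suppose that $16Jt\le B^{1/3}$, and take $h=\lceil3t/2\rceil+1\le4t$. Then
$$T=Jh\le B^{1/3}/4,\qquad D\ge B/(4T)\ge B^{2/3}\ge2J,$$
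so $D^h\ge2JB^t$. Theorem 3.3 gives an instance with expected loss at least $1/8$ and $\mathrm{opt}_B\le8T^3/B$. Thus, for all $J,t\ge1$,
$$\rho(B,J,B^t)\ge\max\Big\{1,\frac B{(16Jt)^3}\Big\}.$$

For the upper bound, first let $t\ge108$. Apply Theorem 3.2 with $s=B$, with $\min(J,B)$ in place of $J$, and with $h=\min(\lfloor t/108\rfloor,B)$. Then $T\le B^2$, so $2^{18}sT^4\le B^{27}$ and $N\le B^{108h}\le B^t$. Either $T\ge B$, in which case $4B/T^3\le1$, or $T\ge Jt/216$. Hence
$$\rho(B,J,B^t)\le\max\Big\{1,\frac{4\cdot216^3\,B}{(Jt)^3}\Big\}.$$
For $J=1$ and $1\le t<108$, the same inequality follows from (3). ∎

### A.5 Proof of Theorem 3.1

The term of attribute $a$ in (4) is nondecreasing in $r[a]$. For $r[a]\ge1$, it lies between $\beta[a]$ and $r[a]\beta[a]$. If $d\le B$, monotonicity proves the first claim.

Otherwise, let $S$ consist of the $B$ attributes of highest score, and let $\beta^*$ be the smallest score in $S$. Suppose that $r\in R_B$ uses $j$ attributes of $S$. On these attributes, our allocation gains at least as much as $r$ in (4). Outside $S$, the vector $r$ spends at most $B-j$ judgments, so it gains at most $(B-j)\beta^*$. Our allocation gains at least this amount from the other $B-j$ attributes of $S$.

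For the converse, let $d=n=\lfloor B/512\rfloor$ and $\theta=1/\sqrt n$. Let $(Y,Z)\in\{\pm1\}^{1+n}$ have density $1+y\varphi(z)$ with respect to the uniform distribution, where
$$\varphi(z)=\tfrac18\sin\Big(\theta\sum_az[a]\Big).$$
There is one instance for each $a^*\in[n]$. Its object consists of $Y$ and all $Z[a]$ with $a\ne a^*$. Every judgment of $a\ne a^*$ equals $Z[a]$. A judgment of $a^*$ is a fresh draw from the conditional distribution of $Z[a^*]$ given the object.

In all these instances, $(Y,X)$ is distributed as $(Y,Z)$. The marginal of $Z$ is uniform, so the attributes are uncorrelated and have unit variance. Write $\varphi(z)=p+z[a^*]q$, where $p$ and $q$ do not depend on $z[a^*]$. Then
$$|p|\le\tfrac18,\qquad q=\tfrac18\sin\theta\,\cos\Big(\theta\sum_{a\ne a^*}z[a]\Big).$$
By symmetry, every attribute has the same value
$$b[a]=b=\mathbb E_{\mathrm{unif}}\,q=\tfrac18\sin\theta\,\cos^{n-1}\theta.$$
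Since $\cos^2\theta\ge1-1/n$, we have $\sin^2\theta/(64e)\le b^2\le1/(64n)$.

The object has density $1+Yp$, and $\mu[a^*]=Yq/(1+Yp)$. Therefore
$$\sigma^2[a^*]=\mathbb E_{\mathrm{unif}}\frac{q^2}{1+Yp}\le\frac87\cdot\frac{\sin^2\theta}{64}.$$
Also $v[a^*]\le1$ and $\sin^2\theta\ge1/(2n)$. By (4), giving all $B$ judgments to $a^*$ gains at least
$$\frac{1/e}{8/7+128n/B}\ge\frac{1/e}{8/7+1/4}>\frac14 .$$

The distribution of the selector's output does not depend on $a^*$. Since $N\le n^2$, some $a^*$ has $\mathbb E\,\hat r[a^*]\le n$. In that instance, the selector's expected gain is at most $(n+\mathbb E\,\hat r[a^*])\,b^2\le1/32$. Its expected excess loss is thus at least $1/4-1/32>1/5$. ∎
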